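\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\oR}{\overline{\R}}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar x}
\newcommand{\ov}{\bar v}
\newcommand{\oz}{\bar z}
\newcommand{\ow}{\bar w}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
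\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\dist}{dist}

\title{\bf An Eigenvalue Test for Convexity of Functions with Connected Clarke Regular Epigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. We prove that a proper lower semicontinuous extended-real-valued function on $\R^n$ is convex if and only if its epigraph is connected and Clarke regular and its subgradient graphical derivative nowhere has a negative eigenvalue. Neither weak convexity, nor prox-regularity, nor continuity is assumed. For such an epigraph it even suffices that one negative number never occurs as an eigenvalue and that no negative eigenvalue occurs at the points of generalized twice differentiability. We deduce characterizations of weak and strong convexity, and we show that a closed, connected, Clarke regular set is convex exactly when it has no focal points. The proof combines Baire's theorem with a mountain pass argument on the epigraph.\\[1ex]
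{\bf Key words}. Convexity, Clarke regularity, subgradient graphical derivatives, generalized twice differentiability, mountain pass, focal points\\[1ex]
{\bf Mathematics Subject Classification (2020).} 49J52, 49J53, 26B25, 52A20}

\section{Introduction}

A $\mathcal C^2$-smooth function on $\R^n$ is convex exactly when its Hessian never has a negative eigenvalue. Many functions met in optimization are not this smooth, and they often take the value $\infty$. A basic task of second-order variational analysis is therefore to decide which generalized derivatives can replace the Hessian in this test, and for which functions.

\medskip
Much of the literature uses second-order subdifferentials. These detect convexity of $\mathcal C^{1,1}$ functions \cite{ccyy}, of $\mathcal C^1$ functions \cite{ch} and of lower-$\mathcal C^2$ functions \cite{clmn}; see \cite{nz} for the lower-$\mathcal C^1$ class. Tests for regular locally Lipschitz functions by second-order directional derivatives appear in \cite{bp,hn}. Our starting point is the work of Phat \cite{phat}, who treated extended-real-valued functions and brought the subgradient graphical derivative $D\partial\ph$ into the problem. He proved that a proper lower semicontinuous (l.s.c.) \emph{weakly convex} function $\ph$ is convex if and only if $D\partial\ph$ is positive semidefinite, and that only the points of generalized twice differentiability need to be checked. He also showed that weak convexity cannot simply be deleted, and asked for extensions to larger classes. Phat and Rockafellar \cite{pr} have since characterized convexity of locally Lipschitz or weakly convex functions by the variational modulus of convexity. That modulus is computed from the strict second subderivatives of \cite{roc}, in which the base point varies.

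\medskip
The derivative $D\partial\ph$ keeps the base point fixed, and its known applications assume some second-order regularity in advance. Examples are prox-regularity in \cite{chn}, a proximal subgradient in \cite{chnt}, and hypomonotonicity or strong metric regularity in \cite{gar}. The difficulty is that $D\partial\ph$ records only finite limits of difference quotients. When subgradients move much faster than their base points, the resulting tangent vectors have the form $(0,z)$ and pass the test whatever the sign of the curvature. Thus the test does not see infinite negative curvature. Nor does it pass in any evident way to restrictions of $\ph$ to lines, since large transversal increments of the subgradients can hide the curvature along a line.

\medskip
We show that no second-order assumption is needed. Call $\lambda$ an eigenvalue of $(D\partial\ph)(x,v)$ if $\lambda w\in(D\partial\ph)(x,v)(w)$ for some $w\ne0$. Theorem~\ref{main} yields the following.
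\begin{quote}
\emph{A proper l.s.c.\ function $\ph$ on $\R^n$ is convex if and only if its epigraph is connected and Clarke regular and $(D\partial\ph)(x,v)$ has no negative eigenvalue for any $v\in\partial\ph(x)$.}
\end{quote}
The two conditions on the epigraph are necessary, and neither can be dropped. They hold for all weakly convex functions, all $\mathcal C^1$ and lower-$\mathcal C^1$ functions on $\R^n$, and the composite models of \cite{phat} with an inner mapping that is merely $\mathcal C^1$. To our knowledge, the result is new already for $\mathcal C^1$ functions. Under the same two conditions, the test at the points of generalized twice differentiability is decisive as soon as a \emph{single} negative number is nowhere an eigenvalue. Concavity that escapes those points must therefore produce every negative number as an eigenvalue.

\medskip
Moreau envelopes, the main tool of \cite{phat}, need not be smooth here, so we work on the epigraph. Near a point where the epigraph has maximal dimension and does not branch, a mountain pass argument and Baire's theorem show that every subgradient gives a local affine minorant. A second mountain pass argument leads to local convexity, and a second use of Baire's theorem rules out branching. The deformations follow the metric critical point theory of \cite{cdm,kat}, and the passage from local to global convexity adapts the Tietze--Nakajima theorem; see \cite{bk}. A classical relative is Ball's theorem \cite{ball} that a $\mathcal C^1$ function with a locally injective gradient and one locally supporting hyperplane is strictly convex. Local injectivity is not available to us.

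\medskip
Section~\ref{sec:prelim} collects definitions and quoted results. Section~\ref{sec:main} proves the characterization and its consequences. Section~\ref{sec:ex} examines the assumptions through examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries from Variational Analysis}\label{sec:prelim}

We follow \cite{rw}. Put $\oR:=\R\cup\{\infty\}$. Open and closed Euclidean balls are written $B(z,r)$ and $\B(z,r)$, and $\delta_E$ is the indicator function of $E$. For a closed set $E\subset\R^s$ and $z\in E$, the \emph{tangent cone} is
$$
T_E(z):=\{w\mid \exists\,t_k\downarrow0,\ w_k\to w\ \text{ with }\ z+t_kw_k\in E\}.
$$
Its polar $\widehat N_E(z)$ is the \emph{regular normal cone}. The \emph{limiting normal cone} $N_E(z)$ consists of the limits of vectors $\xi_k\in\widehat N_E(z_k)$ with $z_k\to z$ in $E$, and the mapping $N_E$ has closed graph. We call $E$ \emph{Clarke regular} if $N_E(z)=\widehat N_E(z)$ at \emph{every} $z\in E$. In that case each $T_E(z)$ is convex and $T_E$ is inner semicontinuous on $E$ \cite[Corollary~6.29]{rw}. The latter means that if $z_k\to z$ in $E$, then every vector of $T_E(z)$ is a limit of vectors of $T_E(z_k)$. Closed convex sets are Clarke regular, and diffeomorphisms preserve this property.

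\medskip
For a proper l.s.c.\ function $\ph\colon\R^n\to\oR$, the \emph{limiting subdifferential} at $x\in\dom\ph$ is $\partial\ph(x):=\{v\mid(v,-1)\in N_{\epi\ph}(x,\ph(x))\}$. The vector $(0,-1)$ is tangent to $\epi\ph$ at $(x,\alpha)$ whenever $\alpha>\ph(x)$. Hence, for a Clarke regular epigraph,
\begin{equation}\label{normal}
(v,-1)\in N_{\epi\ph}(x,\alpha)\iff\alpha=\ph(x)\ \text{ and }\ v\in\partial\ph(x).
\end{equation}
The \emph{subgradient graphical derivative} at $(x,v)\in\gph\partial\ph$ is
$$
(D\partial\ph)(x,v)(w):=\{z\mid(w,z)\in T_{\gph\partial\ph}(x,v)\},
$$
where the tangent cone is given by the same formula even if the graph is not closed. It is \emph{positive semidefinite} if $\la z,w\ra\ge0$ for all such $w$ and $z$. A real number $\lambda$ is an \emph{eigenvalue} of $(D\partial\ph)(x,v)$ if $\lambda w\in(D\partial\ph)(x,v)(w)$ for some $w\ne0$. We set
$$
\sigma(\ph):=\{\lambda\in\R\mid\lambda\text{ is an eigenvalue of }(D\partial\ph)(x,v)\text{ for some }(x,v)\in\gph\partial\ph\}.
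$$
If $0$ is not an eigenvalue of $(D\partial\ph)(x,v)$, then for some $j\in\N$
\begin{equation}\label{subreg}
\|x'-x\|\le j\|v'-v\|\quad\text{for all }(x',v')\in\gph\partial\ph\cap B\big((x,v),1/j\big).
\end{equation}
Indeed, pairs violating \eqref{subreg} for $j=1,2,\ldots$ would produce a tangent vector $(w,0)$ with $\|w\|=1$. This is the usual criterion for strong metric subregularity \cite{dr}.

\medskip
The \emph{second subderivative} is
$$
d^2\ph(x,v)(w):=\liminf_{t\downarrow0,\ w'\to w}\Delta_t^2\ph(x,v)(w'),\qquad
\Delta_t^2\ph(x,v)(w'):=\frac{\ph(x+tw')-\ph(x)-t\la v,w'\ra}{t^2/2}.
$$
If it is positive at all $w\ne0$, then $x$ is a local minimizer of $\ph-\la v,\cdot\ra$. The function $\ph$ is \emph{twice epi-differentiable} at $x$ for $v$ if for all $w$ and all $t_k\downarrow0$ there are $w_k\to w$ with $\Delta^2_{t_k}\ph(x,v)(w_k)\to d^2\ph(x,v)(w)$. It is \emph{generalized twice differentiable} there if, in addition, $d^2\ph(x,v)(w)=\la Aw,w\ra+\delta_L(w)$ for a symmetric matrix $A$ and a linear subspace $L$; see \cite{kmpv}.

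We say that $\ph$ is \emph{$s$-convex} if $\ph-\frac s2\|\cdot\|^2$ is convex, and \emph{weakly convex} if this holds for some $s\in\R$. For $\psi:=\ph+\frac\rho2\|\cdot\|^2$ with $\rho\in\R$ we have
\begin{equation}\label{shift}
\partial\psi(x)=\partial\ph(x)+\rho x,\qquad\sigma(\psi)=\sigma(\ph)+\rho,\qquad d^2\psi(x,v+\rho x)=d^2\ph(x,v)+\rho\|\cdot\|^2.
\end{equation}
The two epigraphs correspond under a diffeomorphism of $\R^{n+1}$, so this shift preserves their connectedness and Clarke regularity.

The next statement quotes \cite[Theorem~3.4]{phat} and \cite[Theorem~13.40]{rw}.

\begin{Proposition}[\bf the weakly convex case]\label{weak}
Let $\ph\colon\R^n\to\oR$ be proper, l.s.c.\ and weakly convex.
\begin{itemize}
\item[\bf(i)] If $d^2\ph(x,v)\ge0$ at every $(x,v)\in\gph\partial\ph$ where $\ph$ is generalized twice differentiable, then $\ph$ is convex.
\item[\bf(ii)] At each such pair, $(D\partial\ph)(x,v)$ is the subdifferential of $\frac12d^2\ph(x,v)$.
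\end{itemize}
\end{Proposition}

We also use three classical tools.

\smallskip\noindent
\emph{Alexandrov's theorem} \cite[Theorem~13.51]{rw}. A convex function $g\colon\R^n\to\R$ is differentiable on a set $\mathcal D$ of full measure. For almost every $p\in\mathcal D$ there is a symmetric positive semidefinite matrix $A$ such that
\begin{equation}\label{alex}
\begin{aligned}
g(p+u)&=g(p)+\la\nabla g(p),u\ra+\tfrac12\la Au,u\ra+o(\|u\|^2),\\
\nabla g(p+u)&=\nabla g(p)+Au+o(\|u\|)\qquad(p+u\in\mathcal D).
\end{aligned}
\end{equation}

\smallskip\noindent
\emph{Nagumo's theorem} \cite[Chapter~1]{aub}. Let $X\subset\R^s$ be locally compact, and let $F\colon X\to\R^s$ be continuous with $F(z)\in T_X(z)$ for all $z\in X$. Then $\gamma'=F(\gamma)$ has a local forward solution in $X$ from every initial point of $X$.

\smallskip\noindent
\emph{Continua} \cite[Chapters~IV and~V]{nad}. A continuum is a nonempty compact connected set. The continua inside a compact set form a compact space under the Hausdorff distance. If a continuum $C$ contains $a\in B(z,r)$ and is not contained in $\B(z,r)$, then the component of $a$ in $C\cap\B(z,r)$ meets the boundary sphere (the boundary bumping theorem).

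\section{Eigenvalue Characterizations of Nonsmooth Convex Functions}\label{sec:main}

Several auxiliary results precede the main theorem. The first shows that every proper l.s.c.\ function has many points of generalized twice differentiability. For prox-regular functions such points are obtained in \cite{kmpv} from Moreau envelopes.

\begin{Lemma}[\bf density of generalized twice differentiability]\label{dense}
Let $\ph\colon\R^n\to\oR$ be proper and l.s.c., and let $\ov\in\partial\ph(\ox)$. There are pairs $(x,v)\in\gph\partial\ph$, with $(x,v,\ph(x))$ arbitrarily close to $(\ox,\ov,\ph(\ox))$, such that:
\begin{itemize}
\item[\bf(i)] $\ph$ is generalized twice differentiable at $x$ for $v$.
\item[\bf(ii)] If $d^2\ph(x,v)$ takes a negative value, then $(D\partial\ph)(x,v)$ has a negative eigenvalue.
\end{itemize}
\end{Lemma}
\begin{proof}
By \cite[Corollary~8.47]{rw} we may assume that $\ov$ is a proximal subgradient. Then there are $r>0$ and a closed ball $X$ centered at $\ox$ such that $f:=\ph+\frac r2\|\cdot\|^2+\delta_X$ and $\bar p:=\ov+r\ox$ satisfy
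\begin{equation}\label{growth}
f(y)\ge f(\ox)+\la\bar p,y-\ox\ra+\|y-\ox\|^2\quad\text{for all }y\in\R^n.
\end{equation}
The conjugate $g:=f^*$ is finite and convex. For each $p$, the function $f-\la p,\cdot\ra$ has a minimizer, and every minimizer belongs to $\partial g(p)$. So for $p\in\mathcal D$ the minimizer is $x(p):=\nabla g(p)$. Combining $f(x(p))\le f(\ox)+\la p,x(p)-\ox\ra$ with \eqref{growth} gives $\|x(p)-\ox\|\le\|p-\bar p\|$, and $f(x(p))\to f(\ox)$ as $p\to\bar p$. For $p\in\mathcal D$ near $\bar p$, the point $x(p)$ is interior to $X$, and thus $p-rx(p)\in\partial\ph(x(p))$.

Take $p$ near $\bar p$ at which \eqref{alex} holds, and put $x:=x(p)$ and $v:=p-rx$. The Fenchel inequality $f(x+tw)\ge\la p+tu,x+tw\ra-g(p+tu)$ gives, as $t\downarrow0$ and uniformly for bounded $u$,
\begin{equation}\label{fenchel}
\Delta_t^2f(x,p)(w)\ge2\la u,w\ra-\la Au,u\ra+o(1),
\end{equation}
with equality if $p+tu\in\mathcal D$ and $x+tw=x(p+tu)$. Taking the lower limit and then the supremum over $u$, we get
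$$
d^2f(x,p)(w)\ge q(w):=\la A^\dagger w,w\ra+\delta_{\rge A}(w),
$$
where $A^\dagger$ is the pseudoinverse. Given $u$ and $t_k\downarrow0$, choose $u_k\to u$ with $p+t_ku_k\in\mathcal D$. Then $w_k:=(x(p+t_ku_k)-x)/t_k\to Au$, and the equality case of \eqref{fenchel} gives $\Delta^2_{t_k}f(x,p)(w_k)\to q(Au)$. Outside $\rge A$ constant sequences serve, since $q=\infty$ there. This proves (i), with $d^2\ph(x,v)=q-r\|\cdot\|^2$.

The same sequences show that $u-rAu\in(D\partial\ph)(x,v)(Au)$ for every $u$. If $q-r\|\cdot\|^2$ takes a negative value, then $A$ has an eigenvalue $\beta>1/r$. Taking a corresponding eigenvector for $u$, we see that $1/\beta-r<0$ is an eigenvalue of $(D\partial\ph)(x,v)$.
\end{proof}

From here through Theorem~\ref{core}, $\psi\colon\R^n\to\oR$ is a proper l.s.c.\ function whose epigraph $E:=\epi\psi$ is Clarke regular. Neighborhoods of points and subsets of $E$ are taken relative to $E$. Put $e:=(0,1)\in\R^n\times\R$ and
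$$
V(z):=\operatorname{span}T_E(z),\qquad m:=\max_{z\in E}\dim V(z)\ge1,\qquad M:=\{z\in E\mid\dim V(z)=m\}.
$$
Apply inner semicontinuity to a basis of $V(z)$ chosen in $T_E(z)$. It follows that $M$ is open in $E$ and that $V$ is continuous on $M$. The following facts are immediate.
\begin{itemize}
\item Convex subsets of $E$ have dimension at most $m$, and those of dimension $m$ lie in $M$.
\item If $z\in M$ and $E\cap B(z,r)$ is convex, then this set has dimension $m$ and $V$ is constant on it.
\end{itemize}

\begin{Lemma}[\bf lifting of segments]\label{lift}
Let $\oz\in M$, and let $P\colon\R^{n+1}\to\R^m$ be linear and injective on $V(\oz)$. For $z\in E$ near $\oz$, put $R(z):=(P|_{V(z)})^{-1}$, which depends continuously on $z$.
\begin{itemize}
\item[\bf(i)] There is $j\in\N$ such that $\|z-\oz\|\le j\|Pz-P\oz\|$ for all $z\in E\cap B(\oz,1/j)$.
\item[\bf(ii)] Let $\ow\in\ri T_E(\oz)$, and let $U$ be a neighborhood of $\oz$. There are $\tau>0$, a neighborhood $U'$ of $\oz$ and a ball $W\subset\R^m$ centered at $P\ow$ such that, for all $z\in U'$ and $u\in W$, the problem
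$$
\gamma'=R(\gamma)u,\qquad\gamma(0)=z
$$
has a solution $\gamma\colon[0,\tau]\to U$. It satisfies $P\gamma(t)=Pz+tu$.
\end{itemize}
\end{Lemma}
\begin{proof}
If (i) failed, $T_E(\oz)$ would contain a unit vector of $\ker P$.

For (ii), note that $P\ow$ is interior to a simplex with vertices in $PT_E(\oz)$. For $z$ near $\oz$, the convex set $PT_E(z)$ contains points close to these vertices. Hence there are $r>0$ and a ball $W$ centered at $P\ow$ such that $W\subset PT_E(z)$ for all $z\in X:=E\cap B(\oz,3r)$. Shrinking $r$, we may assume that $X\subset U$ and that $\|R(z)u\|\le\kappa$ on $X\times W$ for some $\kappa>0$. For $u\in W$, the field $R(\cdot)u$ is continuous and tangent to $X$. By Nagumo's theorem, a solution starting in $U':=E\cap B(\oz,r)$ can be continued up to the time $\tau:=r/\kappa$, since until then it stays in the compact set $E\cap\B(\oz,2r)$.
\end{proof}

A Clarke regular set can branch, as the union of two tangent curves does. We call $z\in M$ \emph{simple} if some linear map $P\colon\R^{n+1}\to\R^m$ is injective both on $V(z)$ and on a neighborhood of $z$. The set $S$ of simple points is open in $E$. A point $z\in E$ is \emph{critical} for a $\mathcal C^1$ function $h\colon\R^{n+1}\to\R$ if $-\nabla h(z)\in N_E(z)$. Local minimizers of $h$, always understood relative to $E$, are critical.

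\begin{Lemma}[\bf paths and descent near simple points]\label{descent}
Let $\oz\in S$.
\begin{itemize}
\item[\bf(i)] For each neighborhood $U$ of $\oz$, any two points of $E$ sufficiently close to $\oz$ are joined by a path in $U$.
\item[\bf(ii)] If $\oz$ is not critical for the $\mathcal C^1$ function $h$, then there are $\tau,\kappa>0$, a neighborhood $U'$ of $\oz$ and a continuous map $\Phi\colon U'\times[0,\tau]\to E$ such that
$$
\|\Phi(z,t)-z\|\le t\quad\text{and}\quad h(\Phi(z,t))\le h(z)-\kappa t.
$$
\end{itemize}
\end{Lemma}
\begin{proof}
Take $P$ from the definition of a simple point. In both parts we work in a compact neighborhood $U$ on which $P$ is injective.

For (i), apply Lemma~\ref{lift}(ii) with any $\ow\in\ri T_E(\oz)$. If $z$ is close to $\oz$, then $u:=P\ow+(P\oz-Pz)/\tau$ belongs to $W$. The corresponding curve joins $z$ to the unique point of $U$ with image $P\oz+\tau P\ow$, and this point does not depend on $z$.

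In (ii), since $N_E(\oz)$ is the polar of the convex cone $T_E(\oz)$, there is $\ow\in\ri T_E(\oz)$ with $\|\ow\|<1$ and $\la\nabla h(\oz),\ow\ra<0$. Shrink $U$ so that on it $\|R(z)P\ow\|\le1$ and $\la\nabla h(z),R(z)P\ow\ra\le-\kappa<0$. The curves of Lemma~\ref{lift}(ii) with $u=P\ow$ satisfy both required estimates. They are given by $\Phi(z,t):=(P|_U)^{-1}(Pz+tP\ow)$, which is continuous because $U$ is compact.
\end{proof}

The next lemma is the form of the mountain pass principle that we need.

\begin{Lemma}[\bf lowering a continuum]\label{pass}
Let $U\subset S$ be open in $E$, let $C\subset U$ be a continuum containing $a$ and $b$, and let $h$ be a $\mathcal C^1$ function with $\max\{h(a),h(b)\}<c:=\max_Ch$. Suppose that every critical point of $h$ in $C$ is a strict local minimizer. Then some continuum $C'\subset U$ contains $a$ and $b$ and satisfies $\max_{C'}h<c$.
\end{Lemma}
\begin{proof}
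Let $y\in C$ with $h(y)=c$. Since $C$ has no isolated points, $y$ is not a strict local minimizer, so it is not critical. Take $\Phi$ from Lemma~\ref{descent}(ii) at $y$. Choose a continuous function $\theta\colon E\to[0,\tau]$ with $\theta(y)>0$ whose support is compact, lies in the interior of $U\cap U'$, and misses $a$ and $b$. Define $\eta(z):=\Phi(z,\theta(z))$ on $U'$ and $\eta(z):=z$ elsewhere. This map is continuous, and it sends $U$ into $U$ once $\theta$ is scaled down. It fixes the points where $\theta=0$ and strictly decreases $h$ at all other points.

Finitely many of the sets $\{\theta>0\}$ cover $C\cap\{h=c\}$. Let $C'$ be the image of $C$ under the composition of the corresponding maps $\eta$. Each point of $C\cap\{h=c\}$ is moved by at least one of them, so $h<c$ on $C'$.
\end{proof}

We now impose two assumptions on $\psi$.
\begin{itemize}
\item[\bf(A1)] $0\notin\sigma(\psi)$.
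\item[\bf(A2)] For each $(\ox,\ov)\in\gph\partial\psi$ there are $(x_k,v_k)\to(\ox,\ov)$ such that $\psi(x_k)\to\psi(\ox)$ and $x_k$ is a local minimizer of $\psi-\la v_k,\cdot\ra$.
\end{itemize}
Write $h_v(x,\alpha):=\alpha-\la v,x\ra$. By \eqref{normal}, the critical points of $h_v$ are the points $(x,\psi(x))$ with $v\in\partial\psi(x)$. The following proposition is the step that excludes infinite negative curvature.

\begin{Proposition}[\bf simple critical points are minimizers]\label{minimizer}
Under {\rm(A1)} and {\rm(A2)}, for every $v\in\R^n$, each critical point of $h_v$ in $S$ is a strict local minimizer of $h_v$.
\end{Proposition}
\begin{proof}
The set $\Lambda:=\{(z,v)\in S\times\R^n\mid(v,-1)\in N_E(z)\}$ is closed in $S\times\R^n$, hence locally compact. Let $\Lambda_0$ consist of the pairs in $\Lambda$ for which $z$ is a local minimizer of $h_v$. By (A2) and the openness of $S$, it is dense in $\Lambda$. Write $z=(x,\alpha)$ and $z'=(x',\alpha')$. By (A1) and \eqref{subreg}, each $(z,v)\in\Lambda$ satisfies, for some $j\in\N$,
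\begin{equation}\label{Lj}
\|x'-x\|\le j\|v'-v\|\quad\text{for all }(z',v')\in\Lambda\cap B\big((z,v),1/j\big).
\end{equation}
In particular, the critical points of $h_v$ in $S$ are isolated, so its local minimizers in $S$ are strict. It remains to prove that $\Lambda_0=\Lambda$. Suppose not.

\medskip\noindent{\bf Step 1: localization.}
Let $Y$ be the closure of $\Lambda\setminus\Lambda_0$ in $\Lambda$. For fixed $j$, the pairs of $Y$ satisfying \eqref{Lj} form a closed subset of $Y$. By Baire's theorem, there are $j$ and $(\oz,\ov)\in\Lambda\setminus\Lambda_0$ such that \eqref{Lj} holds at all pairs of $Y$ near $(\oz,\ov)$. Consequently, for some $r>0$, the set $X:=E\cap\B(\oz,3r)$ lies in $S$ and has the following property:
\begin{quote}
if $\|v-\ov\|\le r$ and $h_v$ has a critical point in $X$ that is not a local minimizer, then $h_v$ has no other critical point in $X$.
\end{quote}
Thus $\oz$ is the only critical point of $h_{\ov}$ in $X$. Choose $(z_k,v_k)\in\Lambda_0$ converging to $(\oz,\ov)$, and put $h_k:=h_{v_k}$. For large $k$, the set $X$ contains the local minimizer $z_k$ of $h_k$. Hence all critical points of $h_k$ in $X$ are strict local minimizers.

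\medskip\noindent{\bf Step 2: a minimax level.}
Call a continuum $C\subset X$ \emph{admissible} for $k$ if it contains $z_k$ and meets
$$
X_k:=\{b\in X\setminus\{z_k\}\mid h_k(b)\le h_k(z_k)\}.
$$
Let $c_k$ be the infimum of $\max_Ch_k$ over admissible continua. Since $\oz$ is not a local minimizer, there are points $b\in E$ arbitrarily close to $\oz$ with $h_{\ov}(b)<h_{\ov}(\oz)$. Each of them belongs to $X_k$ for large $k$. By Lemma~\ref{descent}(i), every neighborhood of $\oz$ therefore contains an admissible continuum for all large $k$. Hence
\begin{equation}\label{depth}
c_k-h_k(z_k)\to0.
\end{equation}
Because $z_k$ is a strict local minimizer, $X_k$ is compact. So the infimum is attained at some continuum $C_k$, and $c_k>h_k(z_k)$. By Lemma~\ref{pass}, no admissible continuum attaining $c_k$ can lie in the open ball $B(\oz,3r)$.

\medskip\noindent{\bf Step 3: the contradiction.}
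By boundary bumping, the component $C_k'$ of $z_k$ in $C_k\cap\B(\oz,r)$ contains a point $y_k$ with $\|y_k-\oz\|=r$. Pass to a subsequence with $y_k\to y$. The point $y$ is not critical for $h_{\ov}$. Let $\Phi$, $\kappa$ and $\tau\le r$ be given by Lemma~\ref{descent}(ii) at $y$. Since $h_k-h_{\ov}$ is linear with norm $\|v_k-\ov\|$, for large $k$ we have
$$
h_k(\Phi(y_k,t))\le c_k-\kappa t/2\quad\text{for }0\le t\le\tau.
$$
By \eqref{depth}, $\Phi(y_k,\tau)\in X_k$ for large $k$. Then $C_k'\cup\Phi(\{y_k\}\times[0,\tau])$ is admissible, attains $c_k$ and lies in $\B(\oz,2r)$. This contradicts Step~2.
\end{proof}

The assumptions give no direct information on horizontal normals to $E$. To deal with these, we consider for $z=(x,\alpha)\in E$ the vertical segment
$$
I(z):=\{x\}\times[\psi(x),\alpha].
$$
Since $\psi$ is l.s.c., every neighborhood of $I(\oz)$ contains $I(z)$ for all $z\in E$ close to $\oz$.

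\begin{Lemma}[\bf convexity near a vertical segment]\label{segment}
Assume {\rm(A1)} and {\rm(A2)}. If $I(\oz)\subset S$, then $I(\oz)$ has a neighborhood $G$ such that $[a,b]\subset E$ for all $a,b\in G$.
\end{Lemma}
\begin{proof}
Put $I:=I(\oz)$. Choose $r>0$ such that $X:=\{z\in E\mid\dist(z,I)\le r\}$ lies in $S$, and let $U:=\{z\in E\mid\dist(z,I)<r\}$. The ray $\Sigma_0:=\oz-\R_+e$ meets $E$ exactly in $I$. So there is $\delta\in(0,r)$ with $\dist(\cdot,\Sigma_0)\ge4\delta$ on the compact set $X\setminus U$. Let $G$ be the set of points that can be joined to some $y\in I$ by a path in $E\cap B(y,\delta)$. By Lemma~\ref{descent}(i), it is a neighborhood of $I$.

Fix $a,b\in G$ and consider the closed convex set $\Sigma:=[a,b]-\R_+e$. It lies within distance $\delta$ of $\Sigma_0$, so $\dist(\cdot,\Sigma)\ge3\delta$ on $X\setminus U$. On the other hand, going from $a$ to $I$, along $I$, and then to $b$ gives a path in $X$ on which $\dist(\cdot,\Sigma)\le2\delta$. For $\ve>0$ define the convex $\mathcal C^1$ function
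$$
h(x,\alpha):=\dist^2\big((x,\alpha),\Sigma\big)+\ve\alpha.
$$
Its first term is nondecreasing in $\alpha$. So at any point $z$ we can write $-\nabla h(z)=\beta(v,-1)$ with $\beta\ge\ve$, and convexity gives $h-h(z)\ge\beta\,(h_v-h_v(z))$. By Proposition~\ref{minimizer}, every critical point of $h$ in $S$ is a strict local minimizer.

Let $C_\ve$ minimize $\max_Ch$ among the continua $C\subset X$ that contain $a$ and $b$. For small $\ve$, the two distance estimates force $C_\ve\subset U$. Lemma~\ref{pass} then yields $\max_{C_\ve}h=\max\{h(a),h(b)\}$, so $\dist^2(\cdot,\Sigma)=O(\ve)$ on $C_\ve$. A Hausdorff limit along a sequence $\ve\downarrow0$ is a continuum in $E\cap\Sigma$ containing $a$ and $b$. Its projection to $\R^n$ is connected, so it equals the projection of $[a,b]$. If $[a,b]$ is not vertical, each of its points therefore lies on or above a point of $E$, and thus belongs to $E$. The vertical case is trivial.
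\end{proof}

\begin{Proposition}[\bf convexity in the absence of branching]\label{column}
Assume {\rm(A1)} and {\rm(A2)}. Let $Q\subset\R^{n+1}$ be open and convex, with $Q-\R_+e\subset Q$ and $M\cap Q\subset S$. Then every connected component of $E\cap Q$ that meets $M$ is convex and open in $E$.
\end{Proposition}
\begin{proof}
The set $H:=\{z\in E\cap Q\mid I(z)\subset M\}$ is open in $E$, and $I(z)\subset S$ for $z\in H$. By Lemma~\ref{segment}, each $z\in H$ has a convex neighborhood $G_z=E\cap B(z,r_z)\subset H$. Its dimension is $m$.

\medskip\noindent{\bf Step 1.} \emph{If $K\subset H$ is convex and has dimension $m$, then $Q\cap\cl K\subset H$.}

The convex set $K+\R_+e$ lies in $E$, so $e$ is parallel to the affine hull of $K$. Let $O$ be the projection of $\ri K$ to $\R^n$. It is convex and relatively open. If $(x,\alpha)\in\ri K$ and $x'\in O$ is close to $x$, then $(x',\alpha)\in K$, and $(x',\psi(x'))$ lies in the neighborhood of $I(x,\alpha)$ given by Lemma~\ref{segment}. Thus $\psi$ is locally convex on $O$, and hence convex on $O$. Therefore
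$$
K_1:=\cl\big(E\cap(O\times\R)\big)
$$
is a convex subset of $E$ containing $\cl K$. It has dimension $m$, so $K_1\subset M$.

Let $z=(x,\alpha)\in Q\cap\cl K$, and let $z^*=(x,\alpha^*)$ be the lowest point of $K_1$ over $x$. It suffices to show that $\alpha^*=\psi(x)$, for then $I(z)\subset K_1\subset M$. Suppose that $\alpha^*>\psi(x)$. The point $z^*\in M\cap Q$ is simple; let $P$ be a corresponding linear map. Pick $z_1\in\ri K$ and put $\ow:=z_1-z^*$. Since $K_1-z^*\subset T_E(z^*)$ has dimension $m$, we have $\ow\in\ri T_E(z^*)$.

For a small $\delta>0$, Lemma~\ref{lift}(ii) provides a curve $\gamma$ in $E$ with $\gamma(0)=z^*-\delta e$ and $P\gamma(t)=P(z^*-\delta e+t\ow)$. The points $\gamma(t)+\delta e$ and $z^*+t\ow$ belong to $E$, have the same image under $P$, and tend to $z^*$ as $t\downarrow0$. So they coincide for small $t>0$, which gives $z^*-\delta e+t\ow\in E$. This point projects into $O$, because $x\in\cl O$ and $z_1$ projects into $O$. Hence it lies in $K_1$. Letting $t\downarrow0$ gives $z^*-\delta e\in K_1$, contrary to the choice of $z^*$.

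\medskip\noindent{\bf Step 2.} \emph{The component of any $\oz\in H$ in $E\cap Q$ is convex and open in $E$.}

Let $A$ be the affine hull of $G_{\oz}$. In the interior of $H\cap A$ relative to $A$, let $\Omega$ be the component containing $\ri G_{\oz}$. If $G_y$ meets $\Omega$, it contains an open piece of $A$, so its affine hull is $A$. Hence, for $y\in H$,
\begin{equation}\label{absorb}
G_y\cap\Omega\ne\emptyset\quad\Longrightarrow\quad G_y\cap\Omega=\ri G_y.
\end{equation}

We claim that $\Omega$ is convex. Fix a closed ball $D$ of $A$ with $D\subset\Omega$, and put $K_b:=\co(D\cup\{b\})$. The set of $b\in\Omega$ with $K_b\subset\Omega$ is nonempty and open in $\Omega$. To see that it is closed in $\Omega$, let $b_k\to b\in\Omega$ with $K_{b_k}\subset\Omega$. Each point of $\ri K_b$ lies in $K_{b_k}$ for large $k$, so $\ri K_b\subset H$. Since $K_b\subset Q$, Step~1 gives $K_b\subset H$.

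Suppose that a segment $[d,b]$ with $d\in D$ leaves $\Omega$, and let $y$ be its first point outside $\Omega$. Then $y\ne d,b$. The set $G_y$ contains points of $(y,b]$, and by \eqref{absorb} its relative interior contains points of $[d,y)$. So $y\in\ri G_y\subset\Omega$, a contradiction. Thus $K_b\subset\Omega$. By connectedness this holds for all $b\in\Omega$, and the claim follows because $D$ was arbitrary.

The convex set $K:=Q\cap\cl\Omega$ contains $\oz$ and is closed in $E\cap Q$. By Step~1 it lies in $H$, and \eqref{absorb} gives $G_y\subset K$ for every $y\in K$. So $K$ is also open in $E$, and it is the component of $\oz$.

\medskip\noindent{\bf Step 3.} \emph{The component of any $\oz\in M\cap Q$ in $E\cap Q$ meets $H$.}

Since $\oz$ is simple, Lemma~\ref{descent}(i) gives a compact neighborhood $U\subset M$ of $\oz$ inside this component. We may assume that a linear map $P\colon\R^{n+1}\to\R^m$ is injective on $U$ and on $V(z)$ for all $z\in U$. By Lemma~\ref{lift}(ii), $P(U)$ contains a closed ball $D$ of $\R^m$. Then $P$ maps the compact set $F:=U\cap P^{-1}(D)$ homeomorphically onto $D$.

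For $z\in F$ and $d\in D$, let $z_t\in F$ have image $Pz+t(d-Pz)$. Lemma~\ref{lift}(i) gives $\|z_t-z\|=O(t)$ as $t\downarrow0$. Hence $D-Pz\subset PT_F(z)$, and $T_F(z)$ spans a space of dimension $m$. It follows that any translate of $F$ contained in $E$ is contained in $M$.

Let $s:=\inf\{\alpha-\psi(x)\mid(x,\alpha)\in F\}$. Then $F-se\subset E$, so $F-se$ is a compact subset of the relatively open set $M$. Choose $(x,\alpha)\in F$ with $\alpha-\psi(x)$ so close to $s$ that $(x,\psi(x))\in M$. This last point belongs to $H$, and the segment $I(x,\alpha)\subset E\cap Q$ joins it to $F$.
\end{proof}

It remains to exclude branching.

\begin{Theorem}[\bf convexity from dense local supports]\label{core}
Let $\psi\colon\R^n\to\oR$ be proper and l.s.c., with Clarke regular epigraph $E$, and assume {\rm(A1)} and {\rm(A2)}. Then every connected component of $E$ that meets $M$ is convex and open in $E$. In particular, $\psi$ is convex if $E$ is connected.
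\end{Theorem}
\begin{proof}
By Proposition~\ref{column} with $Q=\R^{n+1}$, it is enough to prove that $M=S$.

We first show that $V$ is locally constant on $S$. Given $\oz\in S$, choose $r>0$ with $E\cap B(\oz,r)\subset S$, and put $Q:=B(\oz,r)-\R_+e$. If $z\in M\cap Q$, then $z+se\in S$ for some $s\ge0$. The inclusion $E+se\subset E$ gives $V(z)\subset V(z+se)$. It also shows that a linear map injective on a neighborhood of $z+se$ is injective on a neighborhood of $z$. Hence $z\in S$. Proposition~\ref{column} now provides a convex neighborhood of $\oz$, so $V$ is constant near $\oz$.

Suppose that $Z:=M\setminus S$ is nonempty. Choose a relatively open set $U_0\subset M$ meeting $Z$ and a linear map $P\colon\R^{n+1}\to\R^m$ that is injective on $V(z)$ for all $z\in U_0$. The set $Z\cap U_0$ is locally compact. Its points at which Lemma~\ref{lift}(i) holds with a given $j$ form a relatively closed subset. By Baire's theorem, some $\oz\in Z$ has a compact neighborhood $U\subset U_0$ such that
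\begin{equation}\label{alone}
z\in Z\cap U,\quad z'\in U,\quad Pz=Pz'\quad\Longrightarrow\quad z=z'.
\end{equation}
Since $\oz$ is not simple, there are points $a_k\ne b_k$ of $E$ tending to $\oz$ with $Pa_k=Pb_k$. Fix $\ow\in\ri T_E(\oz)$, take $\tau$ from Lemma~\ref{lift}(ii), and put
$$
u_k:=P\ow+(P\oz-Pa_k)/\tau.
$$
For large $k$ we obtain two solutions $[0,\tau]\to U$ of $\gamma'=R(\gamma)u_k$, starting at $a_k$ and at $b_k$. They have the same image under $P$ at all times.

As long as the two curves are distinct, \eqref{alone} keeps both in $S$, where $R$ is locally constant. So each has constant velocity. At a first meeting time the two velocities would agree, since the velocity is a continuous function of the position. That would force $a_k=b_k$. Hence the curves never meet, and their endpoints
$$
a_k+\tau R(a_k)u_k\quad\text{and}\quad b_k+\tau R(b_k)u_k
$$
are distinct points of $U$. Both tend to $y:=\oz+\tau\ow$, so $y\in U$, and both have image $Py$. This contradicts Lemma~\ref{lift}(i) at $y$.
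\end{proof}

We can now prove the main result.

\begin{Theorem}[\bf convexity via eigenvalues of subgradient graphical derivatives]\label{main}
Let $\ph\colon\R^n\to\oR$ be a proper l.s.c.\ function whose epigraph is connected and Clarke regular. The following are equivalent:
\begin{itemize}
\item[\bf(i)] $\ph$ is convex.
\item[\bf(ii)] $(D\partial\ph)(x,v)$ is positive semidefinite at every $(x,v)\in\gph\partial\ph$.
\item[\bf(iii)] $\sigma(\ph)\subset[0,\infty)$.
\item[\bf(iv)] Some negative number lies outside $\sigma(\ph)$, and $(D\partial\ph)(x,v)$ has no negative eigenvalue at the pairs $(x,v)\in\gph\partial\ph$ where $\ph$ is generalized twice differentiable.
\item[\bf(v)] Some negative number lies outside $\sigma(\ph)$, and $d^2\ph(x,v)\ge0$ at the pairs $(x,v)\in\gph\partial\ph$ where $\ph$ is generalized twice differentiable.
\end{itemize}
\end{Theorem}
\begin{proof}
The implication [{\bf(i)}$\Longrightarrow${\bf(ii)}] follows from the monotonicity of $\partial\ph$, and [{\bf(ii)}$\Longrightarrow${\bf(iii)}$\Longrightarrow${\bf(iv)}] is immediate. Second-order difference quotients of a convex function are nonnegative, so {\bf(i)} also implies {\bf(v)}.

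Assume {\bf(iv)} or {\bf(v)}. Choose $\rho>0$ with $-\rho\notin\sigma(\ph)$, and put $\psi:=\ph+\frac\rho2\|\cdot\|^2$. The epigraph of $\psi$ is connected and Clarke regular, and (A1) holds by \eqref{shift}. Under either assumption, $d^2\ph(x,v)\ge0$ at the pairs provided by Lemma~\ref{dense}. At these pairs $d^2\psi(x,v+\rho x)\ge\rho\|\cdot\|^2$, so $x$ is a local minimizer of $\psi-\la v+\rho x,\cdot\ra$. This proves (A2). By Theorem~\ref{core}, $\psi$ is convex, and hence $\ph$ is weakly convex.

Under {\bf(v)}, Proposition~\ref{weak}(i) now gives {\bf(i)}. Under {\bf(iv)}, consider any pair of generalized twice differentiability, with $d^2\ph(x,v)(w)=\la Aw,w\ra+\delta_L(w)$. If this function takes a negative value, let $w$ minimize it on the unit sphere of $L$, with value $\lambda<0$. By Proposition~\ref{weak}(ii),
$$
\lambda w\in Aw+L^\perp=(D\partial\ph)(x,v)(w),
$$
which contradicts {\bf(iv)}. So {\bf(v)} holds, and {\bf(i)} follows.
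\end{proof}

In particular, weak convexity can itself be recognized from the eigenvalues.

\begin{Corollary}[\bf weak and strong convexity via eigenvalues]\label{modulus}
Let $\ph\colon\R^n\to\oR$ be proper and l.s.c., and let $s\in\R$. Then $\ph$ is $s$-convex if and only if $\epi\ph$ is connected and Clarke regular and $\sigma(\ph)\subset[s,\infty)$. Consequently, $\ph$ is weakly convex if and only if $\epi\ph$ is connected and Clarke regular and $\sigma(\ph)$ is bounded below.
\end{Corollary}
\begin{proof}
Closed convex sets are connected and Clarke regular. Apply Theorem~\ref{main} to $\ph-\frac s2\|\cdot\|^2$ and use \eqref{shift}.
\end{proof}

\begin{Corollary}[\bf Lipschitz gradients via eigenvalues]
Let $\ph\colon\R^n\to\R$ be $\mathcal C^1$-smooth, and let $\ell\ge0$. Then $\nabla\ph$ is Lipschitz continuous with constant $\ell$ if and only if $\sigma(\ph)\subset[-\ell,\ell]$.
\end{Corollary}
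\begin{proof}
Necessity is clear. Conversely, $\sigma(-\ph)=-\sigma(\ph)$, so both $\ph$ and $-\ph$ are $(-\ell)$-convex by Corollary~\ref{modulus}. The mollifications of $\ph$ then have Hessians of norm at most $\ell$, and their gradients converge to $\nabla\ph$.
\end{proof}

For a closed set $C\subset\R^n$ and $v\in N_C(x)$, call $x+v$ a \emph{focal point} of $C$ if $(w,-w)\in T_{\gph N_C}(x,v)$ for some $w\ne0$. When $C$ is a $\mathcal C^2$ submanifold, these are the usual focal points, namely the critical values of $(x,v)\mapsto x+v$ on the normal bundle.

\begin{Corollary}[\bf convex sets via focal points]
A nonempty closed set $C\subset\R^n$ is convex if and only if it is connected, is Clarke regular, and has no focal points.
\end{Corollary}
\begin{proof}
If $C$ is connected and Clarke regular, then so is $\epi\delta_C=C\times\R_+$. Since $\partial\delta_C=N_C$, the absence of focal points means that $-1\notin\sigma(\delta_C)$. For $t>0$ the map $(x,v)\mapsto(x,tv)$ preserves $\gph N_C$, so $t\,\sigma(\delta_C)=\sigma(\delta_C)$. Thus $-1\notin\sigma(\delta_C)$ is equivalent to $\sigma(\delta_C)\subset[0,\infty)$, and Theorem~\ref{main} applies.
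\end{proof}

Without connectedness, the test still forces convexity of each piece.

\begin{Corollary}[\bf disconnected epigraphs]
Let $\ph\colon\R^n\to\oR$ be proper and l.s.c., with Clarke regular epigraph and $\sigma(\ph)\subset[0,\infty)$. Then the connected components of $\epi\ph$ are convex and form a locally finite family.
\end{Corollary}
\begin{proof}
Define $m$ and $M$ for $E=\epi\ph$. As in the proof of Theorem~\ref{main}, Theorem~\ref{core} applies to $\ph+\frac12\|\cdot\|^2$. Transporting its conclusion by the diffeomorphism between the epigraphs, we see that the components of $E$ meeting $M$ are open in $E$. Each of them is the epigraph of a proper l.s.c.\ function $g\ge\ph$ with $\gph\partial g\subset\gph\partial\ph$, so it is convex by Theorem~\ref{main}.

Suppose that distinct such components $\epi g_k$ contain points converging to $(\ox,\bar\alpha)$. The function $\ph$ is bounded below on $\B(\ox,1)$. So for a large fixed $\rho$ and all large $k$, the function $g_k+\frac\rho2\|\cdot-\ox\|^2$ attains its minimum over this ball at an interior point $y_k$, and the values $g_k(y_k)=\ph(y_k)$ are bounded. The points $y_k$ are distinct, and $\rho(\ox-y_k)\in\partial\ph(y_k)$. Along a subsequence $y_k\to y$, and \eqref{normal} with the closedness of $\gph N_E$ gives $\rho(\ox-y)\in\partial\ph(y)$. Hence $-\rho\in\sigma(\ph)$, a contradiction.

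These components are thus locally finite, so their union is open and closed in $E$. Its complement is either empty or the epigraph of a function satisfying the same assumptions with a smaller $m$. Induction on $m$ finishes the proof.
\end{proof}

\section{Discussions and Examples}\label{sec:ex}

We first check that the assumptions of Theorem~\ref{main} are needed.

\begin{Example}[\bf regularity and connectedness]\rm
For $\ph(x)=-|x|$ on $\R$, the graph of $\partial\ph$ consists of two horizontal half-lines. Assertions (ii)--(v) hold and the epigraph is connected, but Clarke regularity fails at one point.

The $\ell_0$-norm on $\R$ also passes the test \cite[Example~4.1]{phat}. Its epigraph is connected and is Clarke regular at every point except $(0,1)$. Thus it is not enough to require regularity at the points $(x,\ph(x))$.

Finally, $\ph=\delta_{\{0,1\}}$ has $\sigma(\ph)=\emptyset$ and a Clarke regular epigraph that is not connected. None of these three functions is convex.
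\end{Example}

For weakly convex functions, the first clause of (iv) and (v) holds automatically. In general it cannot be omitted, even for $\mathcal C^1$ functions.

\begin{Example}[\bf singular concavity]\rm
Let $c$ be the Cantor function, extended by constants to $\R$, and let $\ph(x):=-\int_0^xc(s)\,ds$. This function is $\mathcal C^1$-smooth, concave and not convex. If $x$ lies in the Cantor set, then $c(x+s)-c(x-s)\ge2^{-k}$ for $s\ge3^{-k}$. With $t_k:=2\cdot3^{-k}$ we get
$$
\frac{\ph(x+t_k)+\ph(x-t_k)-2\ph(x)}{t_k^2}\le-\frac14\Big(\frac32\Big)^k\to-\infty.
$$
So $d^2\ph(x,\ph'(x))$ takes the value $-\infty$, and $\ph$ is not generalized twice differentiable at $x$. Near every other point $\ph$ is affine. Hence the second clauses of (iv) and (v) hold. Theorem~\ref{main} then shows that every negative number belongs to $\sigma(\ph)$.
\end{Example}

One might try to prove Theorem~\ref{main} by deducing prox-regularity at each pair $(x,v)$ from the test near that pair. Branching makes this impossible.

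\begin{Example}[\bf the local test does not give prox-regularity]\rm
Let
$$
C:=\{(t,0)\mid t\in\R\}\cup\{(t,t^2)\mid t\in\R\},\qquad\ph:=\delta_C+\tfrac12\|\cdot\|^2.
$$
The tangent cones of $C$ form a continuous field of lines, so $\epi\ph$ is connected and Clarke regular. The graph of $\partial\ph$ is the union of the two smooth surfaces
$$
x=(t,\kappa t^2),\qquad v=x+s(-2\kappa t,1),\qquad(t,s)\in\R^2,\quad\kappa\in\{0,1\}.
$$
Their tangent vectors $(w,z)$ satisfy $\la z,w\ra=\|w\|^2-2\kappa sw_1^2$. Hence $\la z,w\ra\ge\frac12\|w\|^2$ at all pairs near $(0,0)$.

Now take $x=(t,0)$, $v=(t,t)$ and $x'=v'=(t,t^2)$. Both pairs lie in $\gph\partial\ph$, and
$$
\frac{\la v'-v,x'-x\ra}{\|x'-x\|^2}=1-\frac1t\to-\infty\quad\text{as }t\downarrow0.
$$
Prox-regularity of $\ph$ at $0$ for $0$ would bound this quotient below, so it fails. The negative eigenvalues guaranteed by Theorem~\ref{main} occur only for $s>1/2$, away from the pair $(0,0)$.
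\end{Example}

Our last example shows that the conditions on the epigraph are easy to verify for a standard model.

\begin{Example}[\bf composite functions with $\mathcal C^1$ data]\rm
Let $\ph=g+h\circ c$, where $g\colon\R^n\to\oR$ is proper, l.s.c.\ and convex, $h\colon\R^l\to\R$ is convex, and $c\colon\R^n\to\R^l$ is $\mathcal C^1$-smooth. In \cite[Example~4.2]{phat}, weak convexity is secured by assuming that $h$ and $\nabla c$ are globally Lipschitz. Without those assumptions it can fail even locally, as $\ph(x)=-|x|^{3/2}$ shows.

The function $\ph$ is bounded above on each segment of the convex set $\dom g$, so $\epi\ph$ is connected. Moreover, $\epi\ph$ is the preimage of the closed convex set
$$
K:=\{(x,y,\alpha)\mid g(x)+h(y)\le\alpha\}
$$
under the map $(x,\alpha)\mapsto(x,c(x),\alpha)$. Suppose that a normal $(a,b,\beta)$ to $K$ is annihilated by the adjoint Jacobian of this map. Then $\beta=0$ and $a+\nabla c(x)^*b=0$. Since $h$ is finite, $\beta=0$ forces $b=0$, and then $a=0$. By \cite[Theorem~6.14]{rw}, $\epi\ph$ is Clarke regular. Thus every such function is $s$-convex exactly when $\sigma(\ph)\subset[s,\infty)$.
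\end{Example}

\section{Conclusion}\label{sec:concl}

With the subgradient graphical derivative in place of the Hessian, the classical eigenvalue test for convexity holds for all proper l.s.c.\ functions on $\R^n$ whose epigraphs are connected and Clarke regular. Both conditions are necessary, so this characterizes convexity, weak convexity and strong convexity among all proper l.s.c.\ functions. The proof depends on finite dimension through local compactness and Alexandrov's theorem. We leave open whether a corresponding eigenvalue test holds for second-order subdifferentials.

\begin{thebibliography}{99}\small

\bibitem{aub} J.-P. Aubin, \emph{Viability Theory}, Birkh\"auser, Boston, 1991.

\bibitem{ball} J. M. Ball, Strict convexity, strong ellipticity, and regularity in the calculus of variations, \emph{Math. Proc. Cambridge Philos. Soc.} 87 (1980), 501--513.

\bibitem{bp} D. Bedna\v r\'ik and K. Pastor, On characterization of convexity for regularly locally Lipschitz functions, \emph{Nonlinear Anal.} 57 (2004), 85--97.

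\bibitem{bk} C. Bjorndahl and Y. Karshon, Revisiting Tietze--Nakajima: local and global convexity for maps, \emph{Canad. J. Math.} 62 (2010), 975--993.

\bibitem{ccyy} N. H. Chieu, T. D. Chuong, J.-C. Yao and N. D. Yen, Characterizing convexity of a function by its Fr\'echet and limiting second-order subdifferentials, \emph{Set-Valued Var. Anal.} 19 (2011), 75--96.

\bibitem{chn} N. H. Chieu, L. V. Hien and T. T. A. Nghia, Characterization of tilt stability via subgradient graphical derivative with applications to nonlinear programming, \emph{SIAM J. Optim.} 28 (2018), 2246--2273.

\bibitem{chnt} N. H. Chieu, L. V. Hien, T. T. A. Nghia and H. A. Tuan, Quadratic growth and strong metric subregularity of the subdifferential via subgradient graphical derivative, \emph{SIAM J. Optim.} 31 (2021), 545--568.

\bibitem{ch} N. H. Chieu and N. Q. Huy, Second-order subdifferentials and convexity of real-valued functions, \emph{Nonlinear Anal.} 74 (2011), 154--160.

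\bibitem{clmn} N. H. Chieu, G. M. Lee, B. S. Mordukhovich and T. T. A. Nghia, Coderivative characterizations of maximal monotonicity for set-valued mappings, \emph{J. Convex Anal.} 23 (2016), 461--480.

\bibitem{cdm} J.-N. Corvellec, M. Degiovanni and M. Marzocchi, Deformation properties for continuous functionals and critical point theory, \emph{Topol. Methods Nonlinear Anal.} 1 (1993), 151--171.

\bibitem{dr} A. L. Dontchev and R. T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd ed., Springer, New York, 2014.

\bibitem{gar} J. G. Garrido, Characterization of strong local maximal monotonicity through graphical derivatives, arXiv:2503.18867, 2025.

\bibitem{hn} L. R. Huang and K. F. Ng, On lower bounds of the second-order directional derivatives of Ben-Tal, Zowe, and Chaney, \emph{Math. Oper. Res.} 22 (1997), 747--753.

\bibitem{kat} G. Katriel, Mountain pass theorems and global homeomorphism theorems, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 11 (1994), 189--209.

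\bibitem{kmpv} P. D. Khanh, B. S. Mordukhovich, V. T. Phat and L. D. Viet, Generalized twice differentiability and quadratic bundles in second-order variational analysis, arXiv:2501.02067, 2025.

\bibitem{nz} M. T. Nadi and J. Zafarani, Second-order characterization of convex mappings in Banach spaces and its applications, \emph{J. Global Optim.} 86 (2023).

\bibitem{nad} S. B. Nadler, Jr., \emph{Continuum Theory: An Introduction}, Marcel Dekker, New York, 1992.

\bibitem{phat} V. T. Phat, New characterizations of nonsmooth convex functions via generalized derivatives, arXiv:2603.24951, 2026.

\bibitem{pr} V. T. Phat and R. T. Rockafellar, Convexity characterizations of functions and sets via variational modulus of convexity, arXiv:2611.39392, 2026.

\bibitem{roc} R. T. Rockafellar, Derivative tests for prox-regularity and the modulus of convexity, \url{https://sites.math.washington.edu/~rtr/papers/rtr271-ProxRegTests.pdf}.

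\bibitem{rw} R. T. Rockafellar and R. J-B Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.

\end{thebibliography}
\end{document}
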